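# What Annealing Selects in the Entropic Least Core

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic least core (ELC) smooths the maximum excess of a coalitional game. Its exact minimizer tends to the nucleolus as the temperature vanishes, which makes it an attractive selector for least-core attribution. However, ELC is computed by taking gradient steps while the temperature falls, and these iterates need not follow the minimizer. We determine what they select. Every annealing schedule has a *depth* $\kappa$. The iterates converge, and their possible limits fill, up to its boundary, a polytope that shrinks from the least core to the nucleolus as $\kappa$ grows. They reach the nucleolus from every start if and only if $\kappa$ is at least an explicit depth of the game. Polynomial cooling has depth zero. We also determine the best payoff error after $T$ accelerated steps. For schedules that start cold and tolerate a small uncertainty in the scale of the game, it is essentially $\Gamma/\log T$, with an explicit constant $\Gamma$. This constant is already positive for a three-player contextual-distractor game. Extrapolation and Newton steps both avoid the logarithmic rate.

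## 1 Introduction

The least core divides the value of a coalitional game so that the largest underpayment to a coalition is as small as possible. In model explanation, it can reveal *contextual distractors*, which help slightly in most contexts and do serious harm in a few (Nagarajan et al., 2026). It often contains many payoff vectors, so an explanation also depends on a *selector* that picks one.

Kera, Yamauchi, and Nagarajan (2026) proposed the entropic least core for this purpose. At temperature $\eta$, it minimizes a log-sum-exp of the excesses. They show that the minimizer tends to the nucleolus as $\eta\to0$, and they compute it by accelerated gradient descent at decreasing temperatures. Their iteration bound concerns the maximum excess. As they note, it does not control the distance to the nucleolus.

However, all least-core payoffs have the same maximum excess. The choice among them is made by coalitions with smaller excess, whose weight in the gradient is exponentially small in $1/\eta$. Cooling therefore brings the target closer to the nucleolus while weakening the force that pulls the iterates toward it. We ask: **which least-core payoff does the annealed algorithm select, and how many steps does the selection take?**

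We prove the following.

- **The limit.** For every annealing schedule, we identify the set of possible limits up to its relative boundary. This gives a necessary and sufficient condition for convergence to the nucleolus, including the critical case (Theorem 4.3).
- **The optimal rate.** We give matching bounds, including the leading constant, on the payoff error of the best cold-started schedule (Theorem 4.4). Payoff error $\rho$ can require $\exp(\Theta(1/\rho))$ steps, whereas $O(1/\rho)$ steps suffice for the maximum excess.
- **Consequences and remedies.** We compute the thresholds for contextual-distractor games (Section 5). We also give two modifications with polynomial and geometric rates (Proposition 4.5).

## 2 Related work

ELC is an exponential-penalty trajectory. Cominetti and San Martín (1994) found the low-temperature expansion of such trajectories for linear programs, and Alvarez (2000) identified their limit more generally. Abernethy et al. (2024) showed that approximate minimizers of an exponential loss also approach the lexicographic optimum of a polytope. Their sufficient tolerance is exponentially small, with an exponent set by the size of the whole feasible set.

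The closest work couples the exponential penalty with steepest descent or proximal steps. Attouch and Cominetti (1996) and Cominetti (1997) showed that sufficiently slow cooling leads to the limit of the penalty trajectory. Baillon and Cominetti (2001) and Cominetti and Courdurier (2002) proved convergence to *some* optimal solution under much weaker conditions. The distinction between slow and fast cooling is theirs. To our knowledge, the exact threshold, the set of limits below it, the effect of acceleration, and the optimal rate have not been determined.

Our criterion resembles that of Hajek (1988) for simulated annealing, from which we borrow the word "depth". Here the dynamics is deterministic and the objective is convex, so there are no local minima to escape. Sharp conditions are also known for annealed Sinkhorn algorithms (Chizat, 2024; Lipinski and Buze, 2026). They decide whether the limit is optimal, while our question is which optimum is selected.

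## 3 Preliminaries

Let $v:2^N\to\mathbb R$ be a game with $n=|N|\ge2$ and $v(\emptyset)=0$. Coalitions $S$ range over the $M=2^n-2$ nonempty proper subsets of $N$. Write $x(S)=\sum_{i\in S}x_i$ and $e_S(x)=v(S)-x(S)$. Payoffs lie in $\mathcal X=\{x:x(N)=v(N)\}$. Let $P$ be the orthogonal projection onto $H=\{y:y(N)=0\}$, and let $\|\cdot\|$ be the Euclidean norm.

### 3.1 Least core, nucleolus, and ELC

The least core is the set of minimizers of $\max_Se_S$ on $\mathcal X$, and $\varepsilon^*$ is the minimum. The nucleolus $\nu$ is the unique payoff that lexicographically minimizes the excesses sorted in decreasing order (Schmeidler, 1969). As in Kera et al. (2026), we do not impose individual rationality.

The ELC objective and its gradient on $\mathcal X$ are
$$
\varepsilon_\eta(x)=\eta\log\sum_Se^{e_S(x)/\eta},\qquad \nabla\varepsilon_\eta(x)=-P\sum_Sp_S(x)\mathbf 1_S,
$$
where $p_S(x)\propto e^{e_S(x)/\eta}$ is the Gibbs distribution. Kera et al. show that the gradient is $n/(4\eta)$-Lipschitz, the Hessian is positive definite on $H$, and there is a unique minimizer $x_\eta$. We write
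$$g_\eta(x)=\varepsilon_\eta(x)-\varepsilon_\eta(x_\eta).$$

### 3.2 Annealed computation

A *schedule* is a finite or infinite sequence of stages $(\eta_s,\alpha_s,T_s)$, $s\ge1$. The temperatures $\eta_s>0$ are nonincreasing, the step sizes satisfy $0<\alpha_s\le4\eta_s/n$, and the lengths $T_s$ are positive integers.

A run starts at $x^{(0)}\in\mathcal X$. Stage $s$ applies Nesterov's (1983) method with momentum reset. Starting from $x_0=z_0=x^{(s-1)}$, it computes
$$
\begin{aligned}
y_t&=(1-\theta_t^{-1})x_{t-1}+\theta_t^{-1}z_{t-1},\\
z_t&=z_{t-1}-\alpha_s\theta_t\nabla\varepsilon_{\eta_s}(y_t),\\
x_t&=(1-\theta_t^{-1})x_{t-1}+\theta_t^{-1}z_t,
\end{aligned}\tag{1}
$$
and returns $x^{(s)}=x_{T_s}$. Here $\theta_0=0$, and $\theta_t\ge1$ solves $\theta_t^2-\theta_t=\theta_{t-1}^2$. We call $x_t,y_t,z_t$ the *points* of the stage and put
$$A_s=\alpha_sT_s^2.$$
Plain gradient descent is the case $T_s=1$ for all $s$. Arithmetic is exact throughout.

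### 3.3 A motivating example

The simple contextual-distractor game of Kera et al. has useful players $U$ and distractors $D=N\setminus U$, with
$$
v(S)=\sum_{i\in S\cap U}m_i+a|S\cap D|+b\,\mathbf 1[S=U],\qquad a,b>0.\tag{2}
$$
Their six-player instance shows an advantage of ELC over the minimum-norm selector: only ELC separates the useful players. Multiply that instance by ten, so that $m=(60,80,120,140)$, $|D|=2$, $a=50$, and $b=600$.

**Proposition 3.1.** *Run (1) on this game with the settings of Kera et al.: the uniform start, $\alpha_s=4\eta_s/n$, and temperatures $1, 0.5, 0.2, 0.1, 0.05, 0.02, 0.01, 0.005, 0.002$. If every stage has at most $10^4$ steps, the final credits of the useful players differ by less than $10^{-4}$.*

The proof is in Appendix E. A change of units has erased the ranking, although the exact ELC keeps it at every temperature.

| Method | Credits of the useful players |
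|---|---|
| Nucleolus | $135,\ 155,\ 195,\ 215$ |
| Exact ELC, any $\eta$ | $60,\ 80,\ 120,\ 140$, plus a common offset |
| Minimum-norm selector | $175,\ 175,\ 175,\ 175$ |
| Annealed ELC | equal to within $10^{-4}$ |

## 4 The annealed selector

### 4.1 Depth and the set of limits

**Definition 4.1 (Depth of a game).** The depth of a coalition is $\delta_S=\varepsilon^*-e_S(\nu)\ge0$. For $\kappa\in[0,\infty]$, let
$$
\begin{aligned}
\mathcal N_\kappa&=\{x\in\mathcal X: e_S(x)\le\varepsilon^*-\min(\delta_S,\kappa)\text{ for all }S\},\\
V_\kappa&=\{y\in H:y(S)=0\text{ whenever }\delta_S\le\kappa\}.
\end{aligned}
$$
The depth of the game is $\Delta=\min\{\kappa:V_\kappa=\{0\}\}$.

The sets $\mathcal N_\kappa$ come from the geometric construction of Maschler et al. (1979). It pushes the constraints of the least core inward at equal speed, stopping each when it can move no further. Thus $\mathcal N_0$ is the least core, and $\mathcal N_\kappa=\{\nu\}$ exactly when $\kappa\ge\Delta$ (Lemma A.1).

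**Definition 4.2 (Depth of a schedule).** An *annealing schedule* is an infinite schedule with $\eta_s\to0$ and $\sum_sA_s=\infty$. Its depth is
$$
\kappa=\sup\Big\{d\ge0:\ \sum_s\alpha_sT_s^2\,e^{-d/\eta_s}=\infty\Big\}.
$$

The condition $\sum_sA_s=\infty$ is needed even to reach the least core from distant starts (Lemma B.1(c)).

**Theorem 4.3 (Annealed limits).** *Fix a game and an annealing schedule of depth $\kappa$.*

1. *From every start, $x^{(s)}$ converges to a point $\Lambda(x^{(0)})\in\mathcal N_\kappa$.*
2. *The map $\Lambda$ is continuous, and its image contains the relative interior of $\mathcal N_\kappa$.*
3. *Every run converges to the nucleolus if and only if $\kappa\ge\Delta$.*
4. *For plain gradient descent with $\kappa<\Delta$, the starts that lead to the nucleolus have Lebesgue measure zero in $\mathcal X$.*

The proof is in Appendix C. The following table gives some depths, with $\alpha_s=4\eta_s/n$.

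| Temperature $\eta_s$ | Stage length $T_s$ | Depth $\kappa$ |
|---|---|---|
| $s^{-p}$, $0<p\le1$ | bounded | $0$ |
| $2^{-s}$ | $\lceil\eta_s^{-p}\rceil$, $p\ge1$ | $0$ |
| $c/\log(s+1)$ | bounded | $c$ |
| $2^{-s}$ | $\lceil e^{c/\eta_s}\rceil$ | $2c$ |

The first two schedules solve the least-core problem, but they can end anywhere in the relative interior of the least core. The last two both take roughly $e^{c/\eta}$ steps to finish temperature $\eta$. Acceleration doubles the depth that this work achieves.

**The uniform start.** Adding an additive game to $v$ translates every run and every set $\mathcal N_\kappa$. Varying the start is therefore equivalent to keeping the uniform start and varying the players' additive contributions. Fixing the initialization does not avoid the threshold.

### 4.2 The optimal rate

Let $0=\Delta_1<\dots<\Delta_k=\Delta$ be the depths at which $V_\kappa$ shrinks, starting from $H$. Put $W_0=H$ and $W_j=V_{\Delta_j}$. Let $\Pi_j$ be the orthogonal projection onto $W_{j-1}\cap W_j^\perp$, which we call *level $j$*. Let $\gamma$ be the smallest positive number of the form $\delta_S-\Delta_j$, or $1$ if there is none.

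The exact path satisfies $x_\eta=\nu+\eta w^*+o(\eta)$ (Lemma A.2). The *bias* $w^*\in H$ is the unique solution of
$$
\Pi_j\sum_{S:\,\delta_S=\Delta_j}e^{-w^*(S)}\mathbf 1_S=0\qquad(j=1,\dots,k).\tag{3}
$$
Define
$$
\Gamma=\frac12\Big\|\sum_{j=1}^k\Delta_j\,\Pi_jw^*\Big\|.
$$

A schedule tuned to one exactly known game might cancel the bias by overshooting. We therefore require it to work for slightly rescaled games too. Given $\beta,\bar\eta>0$, let
$$
\mathrm{Err}(T)=\inf_{\substack{\text{schedules with}\\ \eta_1\le\bar\eta,\ \sum_sT_s\le T}}\ \ \sup_{\substack{1\le\lambda\le1+\beta\\ \|x^{(0)}-\lambda\nu\|\le1}}\ \|x^{\rm out}-\lambda\nu\|,
$$
where $x^{\rm out}$ is the output of the run on the game $\lambda v$.

**Theorem 4.4 (Optimal payoff error).** *Fix a game. For every sufficiently small $\beta>0$, and then every sufficiently small $\bar\eta>0$,*
$$
(1-\beta)\Gamma\le\liminf_{T\to\infty}\mathrm{Err}(T)\log T\le\limsup_{T\to\infty}\mathrm{Err}(T)\log T\le(1+2\beta)\Gamma.
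$$
*The upper bound is achieved with $k\le n-1$ stages.*

The proof is in Appendix D. With $T$ steps available, level $j$ stops moving below the temperature $\Delta_j/(2\log T)$. It keeps the bias it had at that temperature, and further cooling does not remove it.

### 4.3 Faster computation

The logarithmic rate can be beaten without changing the objective. The two remedies below are classical in spirit; see Cominetti and Dussault (1994) and Bach (2021).

**Proposition 4.5.** *Fix a game.*

1. *Let $\eta=(\Delta+\gamma)/(2\log T)$. From a fixed start, run one stage of length $T$ at temperature $\eta$, and separately one at $2\eta$, each with the largest allowed step. Their outputs $x,x'$ satisfy*
$$\|2x-x'-\nu\|=O\big(T^{-\gamma/(\Delta+\gamma)}\big).$$
2. *Consider the Newton step for $\sum_Se^{e_S(x)/\eta}$, namely*
$$
x\leftarrow x+\eta\operatorname*{arg\,min}_{y\in H}\sum_Sp_S(x)\,(y(S)-1)^2.
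$$
*For every $\eta_1>0$ there is $q\in(0,1)$ with the following property. From any start close enough to $x_{\eta_1}$, one step at each temperature $\eta_s=q^{s-1}\eta_1$ gives payoff error $O(q^s)$.*

The proof is in Appendix E.

## 5 Identifying useful and harmful players

**Proposition 5.1.** *In the game (2) with $|U|,|D|\ge2$, the set $\mathcal N_\kappa$ consists of the payoffs with $x(U)=\sum_{i\in U}m_i+b/2$ and*
$$
x_i\ge m_i+\min\Big(\kappa,\frac b{2|U|}\Big)\quad(i\in U),\qquad
x_j\le a-\min\Big(\kappa,\frac b{2|D|}\Big)\quad(j\in D).
$$
*In particular, $\Delta=b/(2\min(|U|,|D|))$.*

The proof is in Appendix E.

**Signs.** Suppose that $a<b/(2|D|)$, so that the nucleolus gives every distractor negative credit. If $\kappa>a$, every annealed limit does too. If $\kappa<a$, Theorem 4.3 gives a nonempty open set of starts from which some distractor ends with positive credit. Thus the depth needed for correct signs is the small benefit $a$, while the depth needed for the nucleolus is proportional to the large harm $b$.

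**Cost.** In the generalized game of Kera et al., take one useful player and two distractors who remove $b/2$ and $b$ from the bonus. Up to an additive game, $v(\{1\})=b$, $v(\{1,2\})=b/2$, and all other values are zero.

Minimizing the largest excess and then the next gives $\nu=(b/2,-b/4,-b/4)$. The coalitions $\{1\}$ and $\{2,3\}$ have depth $0$. The coalitions $\{2\}$, $\{3\}$, and $\{1,2\}$ have depth $\Delta=b/4$, and $\{1,3\}$ has depth $3b/4$. Equation (3) gives $w^*=(0,y,-y)$ with $2e^{-y}=e^y$. Hence
$$
\Gamma=\frac{b\log2}{8\sqrt2}>0.
$$
In the setting of Theorem 4.4, payoff error $\rho$ therefore takes $\exp(\Theta(1/\rho))$ steps with only three players. The cap $\bar\eta$ scales with $b$, so for large $b$ this covers all schedules that start at $\eta_1\le1$. Since $\gamma=\Delta$ here, extrapolation needs only $O(\rho^{-2})$ steps.

## 6 Conclusion

An annealing schedule carries out the lexicographic refinement of the least core down to its own depth. Below that depth, the result depends on the start. Reaching the nucleolus in general requires logarithmic cooling, and each level retains the bias of the temperature at which it stopped moving.

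**Limitations and future work.** Our asymptotic results fix the game and do not track the dependence on $n$. The negative results concern schedules fixed in advance, although Proposition 3.1 allows any early stopping rule. The lower bound of Theorem 4.4 does not cover hot starts or reheating. For accelerated stages with $\kappa<\Delta$, we prove failure on a nonempty open set of starts, and leave failure from almost every start open.

## Appendix A. The ELC objective at low temperature

Temperatures lie in a fixed bounded interval. The constants $C$ and $L$ depend only on this interval and the game, and $C$ may change between occurrences.

The first lemma is the necessity part of Kohlberg's (1971) criterion.

**Lemma A.1.** *If $h\in H$ and $h(S)\ge0$ whenever $\delta_S\le\kappa$, then $h\in V_\kappa$. Consequently,*
$$
\mathcal N_\kappa=\{\nu+h:\ h\in V_\kappa,\ \ \delta_S+h(S)\ge\kappa\text{ whenever }\delta_S>\kappa\}.
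$$
*Its affine hull is $\nu+V_\kappa$, and its relative interior is obtained by making the inequalities strict.*

*Proof.* Suppose that $h(S)>0$ for some $S$ with $\delta_S\le\kappa$. For small $t>0$, the coalitions of depth at most $\kappa$ still have the largest excesses at $\nu+th$. None of these excesses has increased and one has decreased, contradicting the definition of $\nu$.

The formula now follows from $e_S(\nu+h)=\varepsilon^*-\delta_S-h(S)$. The last claims hold because $h=0$ satisfies all the inequalities strictly. ∎

The next expansion is due to Cominetti and San Martín (1994). We prove it in the form we need.

**Lemma A.2.** *System (3) has a unique solution $w^*\in H$, and $x_\eta=\nu+\eta w^*+O(\eta e^{-\gamma/\eta})$. Moreover,*
$$
\|x_\eta-x_{\eta'}\|\le L|\eta-\eta'|,\qquad \|x_\eta-\nu\|\le L\eta,\qquad C^{-1}\le p_S(x_\eta)\,e^{\delta_S/\eta}\le C.
$$

*Proof.* Write $x_\eta=\nu+\eta w$, so that $p_S(x_\eta)\propto e^{-\delta_S/\eta-w(S)}$. We have $P=\sum_j\Pi_j$, and $\Pi_j\mathbf 1_S=0$ when $\delta_S<\Delta_j$. Stationarity is therefore equivalent to
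$$
\Pi_j\sum_{\delta_S=\Delta_j}e^{-w(S)}\mathbf 1_S+\Pi_j\sum_{\delta_S>\Delta_j}q_{S,j}\,e^{-w(S)}\mathbf 1_S=0\qquad(j=1,\dots,k),
$$
where $q_{S,j}=e^{-(\delta_S-\Delta_j)/\eta}$. Treat $q$ as a free parameter. At $q=0$ the system is (3), and equation $j$ involves only $\Pi_1w,\dots,\Pi_jw$.

By Lemma A.1, every nonzero $y$ in level $j$ has $y(S)<0$ for some $S$ of depth $\Delta_j$. Hence $\sum_{\delta_S=\Delta_j}e^{-w(S)}$, as a function of $\Pi_jw$, is coercive and has a positive definite Hessian. Equation $j$ is its stationarity condition. Thus (3) has a unique solution, found level by level, and its Jacobian is block triangular and invertible.

The implicit function theorem makes $w$ a smooth function of $q$ near $0$. So $w(\eta)=w^*+O(e^{-\gamma/\eta})$ and $w'(\eta)\to0$ as $\eta\to0$. For $\eta>0$, the path is smooth because the Hessian of $\varepsilon_\eta$ is positive definite. Hence $w$ and $w'$ are bounded. Since $\min_S\delta_S=0$, all three bounds follow. ∎

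**Lemma A.3.** *Let $x\in\mathcal X$, $h\in H$, and $d\ge0$.*

- *(a) If $g_\eta(x)\le\eta e^{-d/\eta}$, then $e_S(x)\le\varepsilon^*-\min(\delta_S,d)+C\eta$ for all $S$.*
- *(b) If $g_\eta(x)\le\sigma\eta e^{-\Delta_j/\eta}$ with $\sigma\le1/C$, then $\operatorname{dist}(x-x_\eta,W_j)\le C\sqrt\sigma\,\eta$.*
- *(c) If $\delta_S+h(S)\ge d$ whenever $h(S)\ne0$, then $g_\eta(x_\eta+h)\le C\eta e^{-d/\eta}$.*
- *(d) If $h\in W_j$ and $\sqrt n\|h\|\le\gamma/2$, then (c) applies with $d=\Delta_j+\gamma/2$, and*
$$
\|\Pi_j\nabla\varepsilon_\eta(x)\|\le C\exp\Big(-\frac{\Delta_j-\sqrt n\,\|x-\nu-h\|}{\eta}\Big).
$$

*Proof.* Put $r_S=(x_\eta-x)(S)/\eta$ and $\phi(r)=e^r-1-r\ge0$. Stationarity gives $\sum_Sp_S(x_\eta)r_S=0$, so
$$
e^{g_\eta(x)/\eta}=\sum_Sp_S(x_\eta)e^{r_S}=1+\sum_Sp_S(x_\eta)\phi(r_S).\tag{4}
$$
When $g_\eta(x)\le\eta$, this and Lemma A.2 give $\phi(r_S)\le Ce^{\delta_S/\eta}g_\eta(x)/\eta$.

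(a) Since $e^r\le2\phi(r)+2$, we get $\eta r_S\le(\delta_S-d)_+ +C\eta$. Add $e_S(x_\eta)\le\varepsilon^*-\delta_S+C\eta$.

(b) For $\delta_S\le\Delta_j$ we get $\phi(r_S)\le C\sigma$. Since $\phi(r)\ge\min(r^2,1)/3$, this gives $|r_S|\le C\sqrt\sigma$ for small $\sigma$. Finally, $y\mapsto\max_{\delta_S\le\Delta_j}|y(S)|$ is a norm on $H/W_j$.

(c) In the first sum of (4), the terms with $h(S)=0$ total at most $1$. Each other term is at most $Ce^{-(\delta_S+h(S))/\eta}$.

(d) If $h(S)\ne0$, then $\delta_S\ge\Delta_j+\gamma$, so $\delta_S+h(S)\ge\Delta_j+\gamma/2$. Only coalitions with $\delta_S\ge\Delta_j$ contribute to $\Pi_j\nabla\varepsilon_\eta$, and all of them satisfy $\delta_S+h(S)\ge\Delta_j$. Now use $p_S(x)\le e^{(e_S(x)-\varepsilon^*)/\eta}$, which holds because some excess is at least $\varepsilon^*$. ∎

## Appendix B. Estimates for accelerated stages

We use the standard energy for Nesterov's method (Beck and Teboulle, 2009). Part (b) below shows that a whole stage makes progress like one step of size comparable to $\alpha T^2$.

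**Lemma B.1.** *Consider a stage $(\eta,\alpha,T)$, and put $A=\alpha T^2$. Let $y$ be any of its points.*

- *(a) For every $u\in\mathcal X$, $\ \|y-u\|^2\le\|x_0-u\|^2+2Ag_\eta(u)$.*
- *(b) $\|x_T-x_\eta\|^2+\frac14Ag_\eta(x_T)\le\|x_0-x_\eta\|^2$.*
- *(c) For every linear map $Q$, $\ \|Q(y-x_0)\|\le A\max_t\|Q\nabla\varepsilon_\eta(y_t)\|$. The maximum is over the gradients evaluated before $y$ is formed.*

*Proof.* Write $f=\varepsilon_\eta$. We have $\sum_{i\le t}\theta_i=\theta_t^2$ and $t/2\le\theta_t\le t$. Since $x_t=y_t-\alpha\nabla f(y_t)$, smoothness and convexity give
$$
2\alpha(f(x_t)-f(u'))\le\|y_t-u'\|^2-\|x_t-u'\|^2\qquad(u'\in\mathcal X).
$$
Take $u'=(1-\theta_t^{-1})x_{t-1}+\theta_t^{-1}u$, bound $f(u')$ by convexity, and multiply by $\theta_t^2$. This shows that
$$
E_t(u)=2\alpha\theta_t^2(f(x_t)-f(u))+\|z_t-u\|^2
$$
is nonincreasing in $t$, for every $u\in\mathcal X$.

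Hence (a) holds for each $z_t$. So does (c), by summing the updates of $z_t$. Every other point is a convex combination of the $z_t$ already formed, which proves (a) and (c).

For (b), let $\pi_t=\theta_t/\theta_T^2$ for $1\le t\le T$. Then $\sum_t\pi_t=1$ and $x_T=\sum_t\pi_tz_t$. Expanding the squares about $x_T$ gives
$$
\|x_0-x_\eta\|^2\ge\sum_t\pi_tE_t(x_\eta)=\sum_t\pi_tE_t(x_T)+\|x_T-x_\eta\|^2+2\alpha g_\eta(x_T)\sum_t\pi_t\theta_t^2.
$$
Here $E_t(x_T)\ge E_T(x_T)\ge0$. Also $\theta_t^3=\theta_t^2(\theta_t^2-\theta_{t-1}^2)\ge(\theta_t^4-\theta_{t-1}^4)/2$. Therefore $2\sum_t\pi_t\theta_t^2\ge\theta_T^2\ge T^2/4$. ∎

**Lemma B.2.** *Put $\eta_0=\eta_1$. For $h\in H$, indices $s>c\ge0$, and every point $y$ of stage $s$,*
$$
\|y-x_{\eta_s}-h\|\le\|x^{(c)}-x_{\eta_c}-h\|+L(\eta_c-\eta_s)+\Big(2\sum_{c<r\le s}A_rg_{\eta_r}(x_{\eta_r}+h)\Big)^{1/2}.\tag{5}
$$
*Let $R=\|x^{(0)}-\nu\|+2L\eta_1$. Then all points of the run lie within $R$ of $\nu$, and*
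$$
\sum_sA_s\,g_{\eta_s}(x^{(s)})\le4R^2.\tag{6}
$$

*Proof.* Apply Lemma B.1(a) with $u=x_{\eta_s}+h$. Between stages, this point moves by at most $L(\eta_{s-1}-\eta_s)$. Induction gives (5), using $\sqrt{(X+\sqrt Y)^2+Z}\le X+\sqrt{Y+Z}$ for $X,Y,Z\ge0$. The case $h=0$, $c=0$ gives the radius $R$.

Let $R_s=\|x^{(s)}-x_{\eta_s}\|+L\eta_s$. By (5), $R_s\le R_{s-1}\le R$. Lemma B.1(b) gives
$$
\tfrac14A_sg_{\eta_s}(x^{(s)})\le(R_{s-1}-L\eta_s)^2-(R_s-L\eta_s)^2\le R_{s-1}^2-R_s^2.
$$
Summing proves (6). ∎

## Appendix C. Proof of Theorem 4.3

**Convergence (statement 1).** We follow the pattern of Opial's (1967) argument. First we claim that for every $u\in\mathcal N_\kappa$ and $\rho>0$ there is $s_0$ such that
$$
\|x^{(s')}-u\|\le\|x^{(s)}-u\|+\rho\qquad(s'\ge s\ge s_0),\tag{7}
$$
whatever the value of $x^{(s)}\in\mathcal X$.

Suppose that $u=\nu+h$ lies in the relative interior. If $h=0$, the sum in (5) vanishes. Otherwise, by Lemma A.1, Lemma A.3(c) applies with some $d>\kappa$. The series in (5) then converges by the definition of $\kappa$. Since $\|x_{\eta_s}+h-u\|\le L\eta_s\to0$, the claim follows. It extends to boundary points by approximation and the triangle inequality.

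Next we find a cluster point in $\mathcal N_\kappa$. The run is bounded, so its cluster points form a nonempty compact set.

- If $\kappa=0$, then (6) and $\sum_sA_s=\infty$ give $\liminf_sg_{\eta_s}(x^{(s)})=0$. Since $\max_Se_S(x)\le\varepsilon^*+\eta\log M+g_\eta(x)$, some cluster point lies in $\mathcal N_0$.
- If $\kappa>0$, let $0<d<\kappa$. Then $\sum_sA_s\eta_se^{-d/\eta_s}=\infty$, by comparison with any exponent in $(d,\kappa)$. By (6), $g_{\eta_s}(x^{(s)})\le\eta_se^{-d/\eta_s}$ infinitely often. Lemma A.3(a) gives a cluster point in $\mathcal N_d$. These closed sets decrease to $\mathcal N_\kappa$ as $d\uparrow\kappa$, so compactness gives a cluster point in $\mathcal N_\kappa$.

By (7), this cluster point is the limit.

**Attained limits (statement 2).** Let $\Psi_s$ map $x^{(0)}$ to $x^{(s)}$. It is continuous. By Lemma B.1(c), it moves points by a bounded distance, since all gradients have norm at most $\sqrt n$. For each $y\in\mathcal X$, Brouwer's theorem gives a fixed point of $x\mapsto y+x-\Psi_s(x)$. Thus $\Psi_s$ is surjective.

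To prove continuity, let $u=\Lambda(x)$ and $\rho>0$. Choose $s\ge s_0$ with $\|\Psi_s(x)-u\|<\rho$. The same inequality holds for all starts near $x$. By (7), their limits lie within $2\rho$ of $u$.

Let $\Lambda_s$ be the limit map of the schedule with its first $s$ stages removed. That schedule has the same depth. So $\Lambda_s$ is continuous, takes values in $\mathcal N_\kappa$, and satisfies $\Lambda=\Lambda_s\circ\Psi_s$.

Given $u$ in the relative interior, choose $\rho>0$ so that the closed ball $K$ of radius $3\rho$ about $u$ in $\nu+V_\kappa$ lies in $\mathcal N_\kappa$. Apply (7) to the points of a finite $\rho$-net of $K$. For large $s$, this gives $\|\Lambda_s(y)-y\|\le3\rho$ on $K$. Hence $y\mapsto u+y-\Lambda_s(y)$ maps $K$ into itself, and its fixed point satisfies $\Lambda_s(y)=u$. Since $\Psi_s$ is surjective, $u$ lies in the image of $\Lambda$.

**The threshold (statement 3).** By Lemma A.1, $\mathcal N_\kappa=\{\nu\}$ if $\kappa\ge\Delta$, and $\mathcal N_\kappa$ has positive dimension otherwise. Apply statements 1 and 2.

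**Almost every start (statement 4).** Let $Q\ne0$ be the orthogonal projection onto $V_\kappa$. Choose $d$ with $\kappa<d<\min\{\delta_S:\delta_S>\kappa\}$. On a small ball $B$ about $\nu$, we have $p_S\le e^{-d/\eta}$ whenever $\delta_S>\kappa$. Only these coalitions contribute to $Q\nabla\varepsilon_\eta$, and $\|\nabla p_S\|\le\sqrt n\,p_S/\eta$. So $Q\nabla\varepsilon_\eta$ is $C\eta^{-1}e^{-d/\eta}$-Lipschitz on $B$.

Let $Z_s$ be the set of values of $x^{(s)}$ from which the run stays in $B$ and converges to $\nu$. Gradient steps of the allowed size are nonexpansive. For $x,x'\in Z_s$, summing the differences of their projected updates gives
$$
\|Q(x-x')\|\le C\|x-x'\|\sum_{r>s}\alpha_r\eta_r^{-1}e^{-d/\eta_r}.
$$
The series converges because $d>\kappa$. For large $s$, the right side is at most $\frac12\|x-x'\|$. Then $Z_s$ is a Lipschitz graph over a subset of a lower-dimensional space, so it is null.

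The map $\Psi_s$ is real analytic and surjective. By Sard's theorem its Jacobian determinant is not identically zero, so that determinant vanishes only on a null set. Elsewhere $\Psi_s$ is a local diffeomorphism. Hence $\Psi_s^{-1}(Z_s)$ is null for large $s$. Every start that leads to $\nu$ belongs to one of these countably many sets. ∎

## Appendix D. Proof of Theorem 4.4

The game $\lambda v$ has nucleolus $\lambda\nu$, depths $\lambda\delta_S$, and ELC path $\eta\mapsto\lambda x_{\eta/\lambda}$. Its projections $\Pi_j$ and bias $w^*$ are those of $v$. The preceding lemmas therefore hold with constants uniform over $\lambda\in[1,2]$ and $\eta\le1$. Below, $x_\eta$, $\varepsilon_\eta$, and $g_\eta$ refer to $\lambda v$.

### D.1 Upper bound

Let $\mu=1+2\beta$, with $\beta$ small enough that $\mu\Delta_{j-1}<\Delta_j$ for all $j\ge2$. Use one stage for each $j=k,\dots,1$, in this order. Each has $\lfloor T/k\rfloor$ steps of the largest allowed size, and the temperatures are
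$$
\tau_j=\frac{\mu\Delta_j}{2\log T}\quad(j\ge2),\qquad \tau_1=\frac1{(\log T)^2}.
$$
For large $T$, these decrease from stage to stage and lie below $\bar\eta$.

By (6), the output $x$ of the stage at $\tau_j$ satisfies $g_{\tau_j}(x)\le C/(\tau_jT^2)$. Lemma A.3(b) applies with $\sigma=C\tau_j^{-2}T^{2\lambda/\mu-2}$, which tends to zero uniformly for $\lambda\le1+\beta$. With Lemma A.2, this gives
$$
\Pi_j(x-\lambda\nu)=\tau_j\Pi_jw^*+o(1/\log T).\tag{8}
$$

Since $W_k=\{0\}$, the first stage ends within $O(1/\log T)$ of $\lambda\nu$. By Lemma B.2, all later points stay that close. For $j\ge2$, Lemma A.3(d) with $h=0$ bounds $\|\Pi_j\nabla\varepsilon_\eta\|$ after the stage at $\tau_j$ by
$$
C\exp\big(-(\Delta_j-o(1))/\tau_{j-1}\big)=O(T^{-2-c})
$$
for some $c>0$. By Lemma B.1(c), the later stages move level $j$ by $O(T^{-c})$. Thus $x^{\rm out}$ satisfies (8) for every $j$, and its error is $(\mu\Gamma+o(1))/\log T$.

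### D.2 Lower bound

We may assume $\Gamma>0$, so $k\ge2$. Fix any schedule with $\eta_1\le\bar\eta$ and at most $T$ steps. For $d>0$, define
$$
F_s(d)=\sum_{r\ge s}\frac{A_r}{\eta_r}e^{-d/\eta_r},
$$
with empty sums equal to zero. Since $A_r/\eta_r\le2T_r^2$ and the temperatures are nonincreasing,
$$
F_s(d)\le2T^2e^{-d/\eta_s},\qquad F_s(d+d')\le e^{-d'/\eta_s}F_s(d)\quad(d'\ge0).\tag{9}
$$
Put $d_*=(1+\beta/2)\Delta$.

**Schedules that barely move the last level.** Suppose that $F_1(d_*)<1$. Take $\lambda=1+\beta$ and $r_0=\min(1,\beta\Delta/(4\sqrt n))$. Start at distance $r_0$ from $\lambda\nu$, in a direction of level $k$.

For small $\bar\eta$, all points lie within $2r_0$ of $\lambda\nu$. Lemma A.3(d) then gives $\|\Pi_k\nabla\varepsilon_{\eta_s}\|\le Ce^{-d_*/\eta_s}$. By Lemma B.1(c), level $k$ moves by at most $C\bar\eta F_1(d_*)\le r_0/2$. The error is at least the constant $r_0/2$, which proves the bound in this case.

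**Choosing the scale.** Now suppose that $F_1(d_*)\ge1$. For $0<d\le d_*$, let $s(d)$ be the last index with $F_s(d)\ge1$, and put $\tau(d)=\eta_{s(d)}$. The function $\tau$ is nondecreasing, and (9) gives
$$
\tau(d)\ge d/\log(2T^2).\tag{10}
$$

Fix a small $\rho\in(0,1)$ and let $t_i=(1-\rho)^i\bar\eta$ for $i\ge0$. The sets $I_i=\{d:t_{i+1}<\tau(d)\le t_i\}$ are intervals that partition $(0,d_*]$. Call $d\in I_i$ *regular* if both $d\pm\sqrt{t_i}$ lie in $I_i$. The remaining points have total measure at most
$$2\sum_i\sqrt{t_i}\le4\sqrt{\bar\eta}/\rho.$$
So if $4k\sqrt{\bar\eta}/(\rho\Delta_2)<\beta/2$, there is $\lambda\in[1,1+\beta/2]$ for which $\lambda\Delta_2,\dots,\lambda\Delta_k$ are all regular. Run the schedule on $\lambda v$, starting at $\lambda\nu$.

Fix $j\ge2$. Write $d=\lambda\Delta_j\in I_i$ and $t=t_i$, and put
$$s_1=s(d+\sqrt t),\qquad s_2=s(d-\sqrt t).$$
Then $s_1\le s_2$, and stages $s_1,\dots,s_2$ have temperatures in $((1-\rho)t,t]$. Below, $o(\cdot)$ refers to $\bar\eta\to0$, uniformly in the schedule and in $T$.

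**Level $j$ reaches the path.** By (9), $F_{s_2+1}(d+\sqrt t)\le e^{-2/\sqrt t}\le\frac12$. Hence
$$
\sum_{s=s_1}^{s_2}\frac{A_s}{\eta_s}e^{-(d+\sqrt t)/\eta_s}\ge\frac12.
$$
Comparing with (6), we find $c\in[s_1,s_2]$ with
$$g_{\eta_c}(x^{(c)})\le C\eta_c^{-1}e^{-(d+\sqrt t)/\eta_c}.$$
Lemma A.3(b) applies with $\sigma=C\eta_c^{-2}e^{-1/\sqrt{\eta_c}}=o(1)$. Let $h$ be the orthogonal projection of $x^{(c)}-x_{\eta_c}$ onto $W_j$. Then
$$
\|x^{(c)}-x_{\eta_c}-h\|=o(t).
$$
Moreover, (5) with zero shift gives $\|h\|\le\|x^{(c)}-x_{\eta_c}\|\le2L\bar\eta$.

**It stays near the path until stage $s_2$.** For small $\bar\eta$, Lemma A.3(d) applies to $h$. Since $c\ge s_1$ and $F_{s_1+1}(d+\sqrt t)<1$,
$$
\sum_{r>c}A_rg_{\eta_r}(x_{\eta_r}+h)\le Ct^2F_{s_1+1}(d+\gamma/2)\le Ct^2e^{-(\gamma/2-\sqrt t)/t}=o(t^2).
$$
By (5), every point $y$ of a stage $s>c$ satisfies
$$
\|y-x_{\eta_s}-h\|\le L(t-\eta_s)+o(t).\tag{11}
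$$
This also holds for $y=x^{(c)}$ and $s=c$. Since $\Pi_jh=0$, Lemma A.2 gives
$$
\|\Pi_j(x^{(s_2)}-\lambda\nu)\|\ge t\big((1-\rho)\|\Pi_jw^*\|-L\rho-o(1)\big).\tag{12}
$$

**It then stops moving.** By (11), every point $y$ after stage $s_2$ satisfies $\|y-\lambda\nu-h\|\le Lt+o(t)$. For small $\bar\eta$, this is at most $\sqrt t/(2\sqrt n)$. By Lemmas A.3(d) and B.1(c), the remaining movement of level $j$ is at most
$$
C\sum_{s>s_2}A_se^{-(d-\sqrt t/2)/\eta_s}\le Ct\,e^{-1/(2\sqrt t)}F_{s_2+1}(d-\sqrt t)=o(t).
$$
Thus (12) also holds with $x^{\rm out}$ in place of $x^{(s_2)}$.

**Combining the levels.** Choose $\rho$, and then $\bar\eta$, so small that the bracket in (12) is at least $(1-\beta)\|\Pi_jw^*\|$ for every $j\ge2$ with $\Pi_jw^*\ne0$. These choices depend only on $v$ and $\beta$. By (10), $t\ge\tau(d)\ge\Delta_j/\log(2T^2)$. The levels are orthogonal and $\Delta_1=0$, so
$$
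\|x^{\rm out}-\lambda\nu\|\ge\frac{2(1-\beta)\Gamma}{\log(2T^2)}.\qquad∎
$$

## Appendix E. Remaining proofs

**Proof of Proposition 3.1.** The uniform start lies on the line
$$\ell(t)=(t,t,t,t,250-2t,250-2t).$$
On this line, $\max(e_U,e_D)=300+4|t-175|$. Each of the other $60$ coalitions has excess at most $265$ at $t=175$, and its slope $2|S\cap D|-|S\cap U|$ lies in $[-4,4]$. So its excess is at least $35$ below the maximum on the whole line.

Let $Q$ project onto $\{y:y(U)=y(D)=0\}$, the orthogonal complement in $H$ of the direction of the line. A displacement of length at most $0.4$ in this space leaves $e_U$ and $e_D$ unchanged, and changes every other excess by less than $1$. Since $Q\mathbf 1_U=Q\mathbf 1_D=0$, we have
$$
\|Q\nabla\varepsilon_\eta\|\le60\sqrt6\,e^{-34}<2.6\cdot10^{-13}
$$
for $\eta\le1$, at every point within $0.4$ of the line.

Also $\sum_sA_s\le\frac23\cdot1.887\cdot10^8<1.3\cdot10^8$. By Lemma B.1(c) and induction over the gradient evaluations, the run stays within $4\cdot10^{-5}$ of the line. On the line, the useful players have equal credit. ∎

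**Proof of Proposition 4.5.** *Statement 1.* By Lemma B.1(b), $g_\eta(x)=O(1/(\eta T^2))$. Apply Lemma A.3(b) with $j=k$ and $\sigma=O(\eta^{-2}T^{-2}e^{\Delta/\eta})\to0$. This gives
$$\|x-x_\eta\|=O\big(e^{\Delta/(2\eta)}/T\big)=O\big(T^{-\gamma/(\Delta+\gamma)}\big).$$
The same bound holds for $\|x'-x_{2\eta}\|$. By Lemma A.2, $\|2x_\eta-x_{2\eta}-\nu\|=O(e^{-\gamma/(2\eta)})$, which has the same order.

*Statement 2.* Write $|y|=\max_S|y(S)|$, a norm on $H$. For $f\in\mathbb R^M$, let $\mathcal Rf\in H$ minimize $\sum_Sp_S(x)(y(S)-f_S)^2$.

Stewart (1989) proved that for a fixed matrix $B$ of full column rank, the matrices $B(B^\top\Omega B)^{-1}B^\top\Omega$ are bounded over all positive diagonal $\Omega$. Hence $|\mathcal Rf|\le\chi\|f\|_\infty$ for some $\chi\ge1$ depending only on $n$.

Write $x=x_\eta+\eta\xi$. Then $p_S(x)e^{\xi(S)}\propto p_S(x_\eta)$, so stationarity gives $\mathcal R\big((e^{\xi(S)})_S\big)=0$. Also $\mathcal R\big((\xi(S))_S\big)=\xi$. With $\phi$ as in (4), the Newton step therefore replaces $\xi$ by
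$$
\xi^+=\xi+\mathcal R\mathbf 1=-\mathcal R\big((\phi(\xi(S)))_S\big).
$$
Since $\phi(r)\le r^2$ on $[-1,1]$, the bound $|\xi|\le1/(2\chi)$ implies $|\xi^+|\le1/(4\chi)$.

After cooling to $q\eta$, the new normalized error is at most $\big(1/(4\chi)+\sqrt nL(1-q)\big)/q$. For $q$ close to $1$, this is at most $1/(2\chi)$. By induction, the iterates remain within $O(\eta_s)$ of $x_{\eta_s}$, and hence of $\nu$. ∎

**Proof of Proposition 5.1.** Put $\xi_i=x_i-m_i$ for $i\in U$ and $\zeta_j=a-x_j$ for $j\in D$. Efficiency means $\xi(U)=\zeta(D)$. Since $e_U=b-\xi(U)$ and $e_D=\zeta(D)$, the maximum excess is at least $b/2$, and equality requires $\xi(U)=b/2$. Under this condition, every $S\ne U$ satisfies
$$
b/2-e_S(x)=\xi(S\cap U)+\zeta(D\setminus S).
$$
Nonnegative $\xi$ and $\zeta$ attain the bound, so $\varepsilon^*=b/2$. By symmetry and uniqueness, the nucleolus has $\xi_i=b/(2|U|)$ and $\zeta_j=b/(2|D|)$.

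The constraints of $\mathcal N_\kappa$ for the coalitions $D\cup\{i\}$ and $D\setminus\{j\}$ are the stated inequalities. They imply the remaining constraints, because $r\mapsto\min(\kappa,r)$ is subadditive on $[0,\infty)$. The set is a single point exactly when $\kappa\ge b/(2\min(|U|,|D|))$. ∎
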